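# Normalization is Not Enough: Set-Size Lower Bounds for Linear Thresholds in Online Group-wise Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu and Cheung propose to shrink group-wise conformal prediction sets by dividing a linear threshold by the number of active groups. We determine how far such rescaling can go in the worst case. We consider every algorithm that fixes one parameter per group before seeing the next feature, outputs a rescaled sum of the active parameters, and drives the coverage of each of $m$ groups to exactly $1-\delta$, where $\delta\le1/4$. The update rule is arbitrary. We compare its average set size on i.i.d. streams with that of the smallest threshold set containing the label.

When size is proportional to the threshold, the best worst-case ratio is $\Theta(1/\delta)$ without normalization and $\Theta(m/\delta)$ with it. When size is the $p$-th power of the threshold for a fixed $p\ne1$, as in multivariate regression, the ratio is at least $\delta^{-1}m^{|p-1|m/2}2^{-O(m)}$ under every rescaling. Normalized-GCACI with a small step size matches this up to a factor $2^{O(m)}$. The lower bounds also hold against a benchmark that sees only group memberships and never misses. In contrast, making the set size itself additive over groups gives ratio $1/\delta$ on every sequence, up to an additive term proportional to the step size.

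## 1. Introduction

A group-wise conformal predictor has two tasks. Its sets should contain the label a $1-\delta$ fraction of the time within each of $m$ overlapping groups, and they should be small. The standard approach to the first task keeps a parameter vector $\theta_t\in\mathbb R^m$ and thresholds a non-conformity score at $\langle\theta_t,g_t\rangle$, where $g_t$ is the membership vector of the current feature. GCACI (Ramalingam et al., 2025) is the main example.

Lyu & Cheung (2026) address the second task with Normalized-GCACI, whose threshold is $\langle\theta_t,g_t\rangle/\|g_t\|_1$. They report smaller sets in experiments and conclude that rescaling the threshold is an inexpensive route to informative predictions. Their theorem concerns coverage alone. This raises a question: *how small can the sets be made by choosing the rescaling, and the update rule, as well as possible?*

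We answer this question in the worst case. The answer is governed by how set size grows with the threshold, a feature that plays no role in coverage proofs.

### 1.1. Main Contributions

Our lower bounds concern rescaled linear thresholds whose coverage converges to $1-\delta$ in every group. They hold on i.i.d. streams, even if the algorithm knows the distribution. In this summary $\delta\le1/4$, and ratios are relative to the smallest threshold set containing the label.

**Normalization Can Cost a Factor $m$.** Suppose size is proportional to the threshold, as for prediction intervals. Dividing by $\|g_t\|_1^\lambda$, with $\lambda\in[0,1]$, gives worst-case ratio $\Theta(m^\lambda/\delta)$ (Theorem 3.1). In particular, on one distribution Normalized-GCACI is $\Omega(m)$ times wider, at every step size, than GCACI with a small step size.

**A Super-exponential Lower Bound for Every Rescaling.** Suppose size is the $p$-th power of the threshold, with $p\neq1$ fixed. Then every rescaling has worst-case ratio at least $\delta^{-1}m^{|p-1|m/2}2^{-O(m)}$, and the coefficient $|p-1|/2$ is sharp (Theorem 3.2). For general size profiles, a ratio bounded in $m$ is possible if and only if size is proportional to the threshold up to constants (Theorem 3.3).

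**Ways Around the Bounds.** Summing sizes instead of thresholds gives ratio $1/\delta$ on adversarial sequences, up to a step-size term. This is within a factor two of optimal (Theorem 4.1). If over-coverage is tolerated, linear thresholds achieve a ratio polynomial in $m$ for each fixed $p$, with or without normalization (Proposition 4.2).

### 1.2. Related Works

Gibbs & Candès (2021) introduced adaptive conformal inference. Ramalingam et al. (2025) and Angelopoulos et al. (2025) extended it to groups through linear thresholds. The parameter-free algorithm POGO (Bharti et al., 2026) changes the update and keeps the linear form. Our lower bounds apply to all of these and to Normalized-GCACI. They also apply to the population versions of the batch quantile regressions on group indicators of Jung et al. (2023) and Gibbs et al. (2025). They do not apply to MVP (Bastani et al., 2022), whose thresholds are not linear.

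The closest work on set size is Kiyani et al. (2024), who optimize length under conditional coverage constraints in the batch setting. Srinivas (2025) studies competitive interval length under marginal coverage. Liang et al. (2026), Gui et al. (2026) and Liu (2026) bound additive costs of learning thresholds or of enforcing coverage online. The loss we study is multiplicative and persists with unlimited data. We know of no earlier bound on its growth with the number of groups.

We borrow three tools: the norm computation of Ramalingam et al. (2025), the ill-conditioned matrices of Alon & Vũ (1997), and the decomposition into elementary vectors of Rockafellar (1969). Our use of the last follows the theory of circuit imbalances (Ekbatani et al., 2022).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_\pm=\max\{\pm y,0\}$. The standard basis of $\mathbb R^m$ is $e_0,\dots,e_{m-1}$, and $\mathbf 1$ is the all-ones vector.

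## 2. Model

Groups are indexed by $0,\dots,m-1$. As in Lyu & Cheung (2026), group $0$ contains every feature. A *pattern* is a vector $g\in\{0,1\}^m$ with $g(0)=1$. A *normalizer* is a positive function $h$ on patterns, and its spread is $\rho=h_{\max}/h_{\min}$. An *$h$-linear algorithm* plays round $t$ as follows.

1. It selects $\theta_t\in\mathbb R^m$ by any rule, possibly randomized, based on the past.
2. It observes the pattern $g_t$.
3. It outputs the labels whose score is at most $q_t=\langle\theta_t,g_t\rangle/h(g_t)$.
4. It observes the score $S_t\in[0,1]$ of the true label.

Let $z_t=\mathbf 1\{S_t>q_t\}-\delta$. We call the rule
$$\theta_1=0,\qquad \theta_{t+1}=\theta_t+\eta z_tg_t$$
*$h$-GCACI*. With $h_\lambda(g)=\|g\|_1^\lambda$, it is GCACI for $\lambda=0$ and Normalized-GCACI for $\lambda=1$.

**Set size.** The set with threshold $q$ has size $\ell(q)$, where the *profile* $\ell$ is a continuous increasing bijection of $[0,1]$. We put $\ell(q)=0$ for $q<0$ and $\ell(q)=1$ for $q>1$. The main examples are $\ell_p(q)=q^p$ with $p>0$. Absolute residuals give $p=1$, squared residuals give $p=1/2$, and Euclidean residuals in $\mathbb R^d$ give $p=d$.

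**Performance.** Let $(g_t,S_t)$ be i.i.d. from $P$, and define
$$\mathrm{Err}_T=\Big\|\frac1T\sum_{t\le T}\mathbb E[z_tg_t]\Big\|_\infty,\qquad \mathrm{Size}_T=\frac1T\sum_{t\le T}\mathbb E\,\ell(q_t).$$
An algorithm is *exact on $P$* if $\mathrm{Err}_T\to0$. This is a weak form of the two-sided coverage objective of Lyu & Cheung (2026).

We use two benchmarks:
$$\mathrm{OPT}(P)=\mathbb E\,\ell(S),\qquad \mathrm{FULL}(P)=\mathbb E\,\ell(\bar s(g)),$$
where $\bar s(g)$ is the essential supremum of $S$ given $g$. The first knows the label. The second knows only the pattern and never misses. Thus FULL is at least OPT, and at least the size of the rule that uses the conditional $(1-\delta)$-quantile of each pattern.

Our object of study is
$$R_m(h,\ell)=\sup_{P:\ \mathrm{OPT}(P)>0}\ \ \inf_{\substack{h\text{-linear algorithms}\\ \text{exact on }P}}\ \frac{\liminf_T\mathrm{Size}_T}{\mathrm{OPT}(P)}.$$
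The algorithm may depend on $P$, so a lower bound on $R_m$ applies to all exact update rules and step sizes at once.

## 3. Lower Bounds: The Limits of Rescaling

Throughout this section, $0<\delta<1/3$ and
$$c_\delta=\frac{(1-3\delta)^2}{4\delta}.$$
Note that $c_\delta\ge1/(64\delta)$ for $\delta\le1/4$. Every lower bound below also holds with FULL in place of OPT, on instances whose scores are uniform on an interval given the pattern. Every upper bound is achieved by $h$-GCACI in the limit $\eta\to0$.

**Theorem 3.1.** *For $m\ge4$ and $\lambda\in[0,1]$,*
$$c_\delta\Big(\frac{m-1}2\Big)^\lambda\le R_m(h_\lambda,\ell_1)\le\frac{m^\lambda}\delta.$$

This is consistent with the synthetic experiment of Lyu & Cheung (2026). There every feature lies in exactly 50 of the 100 groups. On that benchmark, Normalized-GCACI with step size $\eta$ is therefore identical to GCACI with step size $\eta/50$.

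For the next result, let $\chi_n$ be the largest absolute value of an entry in the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$. Alon & Vũ (1997) prove that
$$\log\chi_n=\tfrac12n\log n+O(n).\tag{1}$$

**Theorem 3.2.** *For $m\ge5$, $p>0$ and every normalizer $h$,*
$$c_\delta\,\chi_{m-4}^{|p-1|}\le R_m(h,\ell_p)\le\frac{1+\rho^p\big((m+1)m^{m/2}\big)^{|p-1|}}\delta.$$
*In particular, if $p$ is fixed, $\delta\le1/4$ and $\rho\le m$, then*
$$\log\big(\delta R_m(h,\ell_p)\big)=\frac{|p-1|}2\,m\log m+O(m).$$

Replacing the absolute residual by its square leaves the family of prediction sets unchanged. Yet it moves the worst-case ratio of GCACI from $\Theta(1/\delta)$ to $m^{(1/4+o(1))m}/\delta$, and no normalizer repairs this.

The special role of $p=1$ extends beyond power profiles. Let
$$D(\ell)=\frac{\sup_{0<q\le1}\ell(q)/q}{\inf_{0<q\le1}\ell(q)/q}\in[1,\infty].$$

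**Theorem 3.3.** *If $D(\ell)<\infty$, then $R_m(h,\ell)\le\rho D(\ell)/\delta$ for all $m$ and $h$. If $D(\ell)=\infty$, then $\inf_hR_m(h,\ell)\to\infty$ as $m\to\infty$.*

The full super-exponential ratio needs a very long stream in our construction. At a given horizon, a loss polynomial in the horizon already occurs with few groups.

**Theorem 3.4.** *Fix $p\ne1$, $\lambda\in[0,1]$ and $\alpha>0$. For every large $T$ there is a distribution $P$ with $m=O(\log T/\log\log T)$ groups on which every $h_\lambda$-linear algorithm with $\mathrm{Err}_T\le T^{-\alpha}$ satisfies, under the profile $\ell_p$,*
$$\mathrm{Size}_T\ge T^{\alpha|p-1|/\max\{p,1\}-o(1)}\cdot\mathrm{FULL}(P).$$

Normalized-GCACI with a fixed step size meets the hypothesis for every $\alpha<1/2$, by Lemma C.1. For planar labels the exponent then approaches $1/4$.

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. All the lower bounds come from one construction.

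Put $\omega=\mathbf 1+e_0$, and call the pattern $\bar g=\omega-g$ the *complement* of $g$. For $\gamma>0$, a pair $(a,b)$ of distinct patterns is *$\gamma$-linked* if there are $w\in\mathbb R^m$ and a set $Z$ of patterns, closed under complement, such that
$$\langle w,b\rangle=1,\qquad \langle w,g\rangle=0\ \text{ for all }g\in Z,\qquad a-\gamma b\in\operatorname{span}Z.$$
Then $\langle w,a\rangle=\gamma$. Also $Z\ne\emptyset$, because distinct patterns are not parallel. Replacing $w$ by $w/\gamma$ shows that $(b,a)$ is $(1/\gamma)$-linked.

**Lemma 3.5.** *Let $(a,b)$ be $\gamma$-linked, and let $s,s'\in(0,1)$ satisfy $s'h(a)=\gamma s\,h(b)$. For every*
$$K<c_\delta\,\frac{\ell(s')}{\gamma\,\ell(s)}$$
*there is a distribution $P$ on which every exact $h$-linear algorithm has $\liminf_T\mathrm{Size}_T\ge K\cdot\mathrm{FULL}(P)$.*

In the construction, only the rare pattern $b$ has large scores, and exactness forces the algorithm to cover it often. The patterns in $Z$ are common, so positive thresholds on them are expensive. If their thresholds are near zero, linearity forces a needless threshold near $s'$ on $a$.

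An algorithm could try to break this chain by spending its misses on a different pattern of $Z$ in each round. Closure under complement prevents this. If one threshold in $Z$ is far below zero, then either its complement's threshold is far above zero, or at least half of $Z$ is missed at once.

## 4. Algorithm: Size-Additive GCACI

The results above suggest making size the additive quantity. Algorithm 1 is GCACI applied to the score $\ell(S_t)$. Using size as a score is familiar from conformalized top-$k$ sets (Angelopoulos et al., 2020).

**Algorithm 1** Size-Additive GCACI

> **Input:** $\delta$, $\eta$ and the profile $\ell$. Set $\theta_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $g_t$ and compute $u_t=\langle\theta_t,g_t\rangle$.
> 2. Set $q_t=\ell^{-1}(u_t)$ if $u_t\in[0,1]$, and $q_t=u_t$ otherwise.
> 3. Update $\theta_{t+1}=\theta_t+\eta(\mathbf 1\{S_t>q_t\}-\delta)g_t$.

**Theorem 4.1.** *On every sequence, Algorithm 1 satisfies*
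$$\Big\|\sum_{t\le T}z_tg_t\Big\|_2\le\sqrt{T(m+2/\eta)},\qquad \sum_{t\le T}\ell(q_t)\le\frac1\delta\sum_{t\le T}\ell(S_t)+\frac{\eta mT}{2\delta}.$$
*For $\delta\le1/2$, there is a distribution on which every exact algorithm, linear or not, has $\liminf_T\mathrm{Size}_T\ge\mathrm{OPT}/(2\delta)$.*

The super-exponential loss also disappears if we keep linear thresholds and give up exactness.

**Proposition 4.2.** *For every $P$, $h$ and $p>0$, some fixed $\theta$ has coverage at least $1-\delta$ in every group of positive probability, and expected size at most $\rho^pm^{\max\{p,1\}}\,\mathrm{OPT}(P)/\delta$ under $\ell_p$.*

Both results are proved in Appendix D. Two-sided coverage is usually imposed to keep sets small. For linear thresholds with $p\neq1$, it can be what makes them large.

## References

Alon, N. and Vũ, V. H. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160, 1997.

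Angelopoulos, A., Bates, S., Malik, J., and Jordan, M. I. Uncertainty sets for image classifiers using conformal prediction. arXiv:2009.14193, 2020.

Angelopoulos, A. N., Jordan, M. I., and Tibshirani, R. J. Gradient equilibrium in online learning: Theory and applications. arXiv preprint, 2025.

Bastani, O., et al. Practical adversarial multivalid conformal prediction. *NeurIPS*, 2022.

Bharti, B., Pal, A., Teneggi, J., and Sulam, J. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026.

Ekbatani, F., Natura, B., and Végh, L. A. Circuit imbalance measures and linear programming. *Surveys in Combinatorics*, 2022.

Gibbs, I. and Candès, E. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

Gibbs, I., Cherian, J. J., and Candès, E. Conformal prediction with conditional guarantees. *J. R. Stat. Soc. Ser. B*, 2025.

Gui, Y., Barber, R. F., and Ma, C. The cost of enforcing long-run coverage: A phase transition in online conformal prediction. arXiv:2611.21542, 2026.

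Jung, C., Noarov, G., Ramalingam, R., and Roth, A. Batch multivalid conformal prediction. *ICLR*, 2023.

Kiyani, S., Pappas, G., and Hassani, H. Length optimization in conformal prediction. *NeurIPS*, 2024.

Liang, J., Ren, Z., and Chen, Y. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

Liu, M. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

Lyu, L. and Cheung, W. C. Normalization is enough: An improved algorithm for online group-wise conformal prediction. *ICML Workshop on Statistical Frameworks for Uncertainty in Agentic Systems*, 2026.

Ramalingam, R., Kiyani, S., and Roth, A. The relationship between no-regret learning and online conformal prediction. *ICML*, 2025.

Rockafellar, R. T. The elementary vectors of a subspace of $R^N$. *Combinatorial Mathematics and Its Applications*, 1969.

Srinivas, V. Online conformal prediction with efficiency guarantees. arXiv preprint, 2025.

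Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Concluding Remarks

For linear thresholds with exact group-wise coverage, worst-case efficiency depends on whether set size is additive over groups. Rescaling cannot create this property, and it can destroy it.

Our instances use rare patterns and scores on very different scales, so they do not rule out gains from normalization on a particular dataset. Two questions remain. One is to close the $2^{O(m)}$ gap in Theorem 3.2. The other is whether its upper bound for $p\ne1$, which we prove only for i.i.d. streams, holds for Normalized-GCACI on adversarial sequences.

## B. Proofs for the Lower Bounds

We use two further lemmas. In the setting of Lemma 3.5, write $a-\gamma b=\sum_{g\in Z}c_gg$, and let $C$ be any upper bound on $\sum_g|c_g|$. Put $x=(1-3\delta)/(2\delta)$. For small $\beta,\sigma>0$, define $P$ as follows.

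| Pattern | Probability | Score |
|---|---|---|
| $b$ | $\beta$ | uniform on $[s,s+\sigma]$ |
| $a$ | $x\beta/\gamma$ | uniform on $[0,\sigma]$ |
| uniform on $Z$ | $\mu=1-\beta-x\beta/\gamma$ | uniform on $[0,\sigma]$ |

Then
$$\mathrm{FULL}(P)\le\beta\,\ell(s+\sigma)+\ell(\sigma).\tag{2}$$

**Lemma B.1.** *For every $h$-linear algorithm, every $T$ and every $\zeta\in(0,1)$,*
$$\mathrm{Size}_T\ge\pi_T\cdot\min\Big\{\frac{x\beta}\gamma\,\ell\big((1-\zeta)s'\big),\ \frac\mu{|Z|}\,\ell\Big(\frac{\zeta s'}{C\rho}\Big)\Big\},$$
*where*
$$\pi_T=\frac{1-3\delta}2-\frac{2\delta(1-\mu)+2\,\mathrm{Err}_T}\mu-\frac{\|w\|_1\mathrm{Err}_T}\beta.$$

**Lemma B.2.** *Let $A$ be an invertible $n\times n$ matrix with entries in $\{0,1\}$, where $n\le m-4$. Let $\kappa$ be the absolute value of a nonzero entry of $A^{-1}$. For distinct $k,l\in[m-1]$ and each $\gamma\in\{\kappa,1/\kappa\}$, the pair $(e_0+e_k,\,e_0+e_l)$ is $\gamma$-linked. If $\kappa=\chi_n$, the link can be chosen with $|Z|\le2m$ and $\|w\|_1,C\le2m\max\{\gamma,1\}$.*

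### B.1. Proof for Lemma B.1

Let $\tau$ be uniform on $[T]$ and independent of the process, and put $\vartheta=\theta_\tau$. Since $\theta_t$ is chosen before round $t$, the pair $(g_\tau,S_\tau)$ has law $P$ and is independent of $\vartheta$. Write $q(g)=\langle\vartheta,g\rangle/h(g)$. Let $M(g)$ be the probability of a miss at time $\tau$ given $g_\tau=g$. By definition,
$$\Big\|\sum_gP(g)\,(M(g)-\delta)\,g\Big\|_\infty=\mathrm{Err}_T.\tag{3}$$

*Step 1: usually $\langle\vartheta,\omega\rangle\ge0$.* If $\langle\vartheta,\omega\rangle<0$, each complementary pair in $Z$ contains a pattern with a negative threshold. A miss then has conditional probability at least $\mu/2$. Coordinate $0$ of (3) bounds the total miss probability by $\delta+\mathrm{Err}_T$. Hence
$$\mathbb P(\langle\vartheta,\omega\rangle<0)\le2(\delta+\mathrm{Err}_T)/\mu.$$

*Step 2: often $q(b)\ge s$.* Take the inner product of the vector in (3) with $w$. The patterns in $Z$ drop out, leaving
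$$\beta(M(b)-\delta)+x\beta(M(a)-\delta)\le\|w\|_1\mathrm{Err}_T.$$
Since $M(a)\ge0$,
$$\mathbb P(q(b)<s)\le M(b)\le\delta+\delta x+\|w\|_1\mathrm{Err}_T/\beta.$$

Call $\vartheta$ *good* if $\langle\vartheta,\omega\rangle\ge0$ and $q(b)\ge s$. As $\delta x=(1-3\delta)/2$, a union bound shows that $\vartheta$ is good with probability at least $\pi_T$.

*Step 3: a good $\vartheta$ gives large sets.* Let $U=\max_{g\in Z}\langle\vartheta,g\rangle$. For $g\in Z$ we have $\langle\vartheta,g\rangle\ge-\langle\vartheta,\bar g\rangle\ge-U$, so $|\langle\vartheta,g\rangle|\le U$. Therefore
$$\langle\vartheta,a\rangle\ge\gamma\langle\vartheta,b\rangle-CU\ge s'h(a)-CU.$$
If $CU\le\zeta s'h(a)$, then $q(a)\ge(1-\zeta)s'$. Otherwise some $g\in Z$ has $q(g)\ge U/h_{\max}\ge\zeta s'/(C\rho)$. In either case, the expected size given $\vartheta$ is at least the minimum in the statement. ∎

### B.2. Proof for Lemma 3.5

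Fix $\zeta$. As $\beta\to0$, the first term of the minimum in Lemma B.1 tends to zero and the second has a positive limit. So for small $\beta$ the first term is the smaller. By (2), every exact algorithm then satisfies
$$\frac{\liminf_T\mathrm{Size}_T}{\mathrm{FULL}(P)}\ge\Big(\frac{1-3\delta}2-\frac{2\delta(1-\mu)}\mu\Big)\frac{x\beta\,\ell((1-\zeta)s')}{\gamma\,(\beta\,\ell(s+\sigma)+\ell(\sigma))}.$$
The right side does not depend on the algorithm. Letting $\sigma\to0$, then $\beta\to0$, then $\zeta\to0$, it tends to $c_\delta\,\ell(s')/(\gamma\ell(s))$. ∎

### B.3. Proof for Lemma B.2

Let $\kappa=|(A^{-1})_{ij}|$, and let $v$ be column $j$ of $A^{-1}$. Place the rows $A_1,\dots,A_n$ of $A$ on coordinates $1,\dots,n$. Define $w$ by
$$w(r)=-v_r\ \ (r\in[n]),\qquad w(n+1)=1,\qquad w(n+2)=v_i.$$
Choose $w(n+3)$ so that the entries of $w$ sum to zero, and set all other entries to zero. Since $w(0)=0$, we have $\langle w,\omega\rangle=0$.

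Let $Z$ consist of the patterns
$$e_0,\qquad g_r=e_0+A_r+\mathbf 1\{r=j\}\,e_{n+1}\ \ (r\in[n]),\qquad g_*=e_0+e_i+e_{n+2},$$
together with their complements. Because $\langle A_r,v\rangle=\mathbf 1\{r=j\}$, all of these are orthogonal to $w$. The span of $Z$ contains the two vectors
$$\sum_{r\in[n]}(A^{-1})_{ir}(g_r-e_0)=e_i+v_ie_{n+1},$$
$$(g_*-e_0)-(e_i+v_ie_{n+1})=e_{n+2}-v_ie_{n+1}.$$

Put $b=e_0+e_{n+1}$. Put $a=e_0+e_i$ if $v_i<0$, and $a=e_0+e_{n+2}$ if $v_i>0$. Then $a-\kappa b$ equals one of the two vectors plus $(1-\kappa)e_0$. Hence $(a,b)$ is $\kappa$-linked.

If $\kappa=\chi_n$, then $\kappa\ge1$ and $\kappa$ bounds every entry of $A^{-1}$. So $|Z|\le2(n+2)$ and $\|w\|_1\le2(n+2)\kappa$, and we may take $C=2n\kappa+2+\kappa\le2m\kappa$.

Reversing the link divides $w$ and the absolute values of the coefficients by $\kappa$. Permuting the coordinates in $[m-1]$ moves either link to any prescribed pair $(k,l)$. ∎

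### B.4. Proofs for the Lower Bounds in Theorems 3.1–3.4

For $\ell=\ell_p$ and small $s$, the bound in Lemma 3.5 equals
$$c_\delta\,\gamma^{p-1}\big(h(b)/h(a)\big)^p.\tag{4}$$

**Theorem 3.1.** Take $a=e_0+e_1$, $b=\mathbf 1-e_2$ and $w=e_1-e_2$. Let $Z$ consist of $e_0$, $b-e_1$ and their complements. These are orthogonal to $w$, and $a-b=e_0-(b-e_1)$. Thus $(a,b)$ is $1$-linked. Since $\|a\|_1=2$ and $\|b\|_1=m-1$, (4) gives the claim.

In the remaining proofs, $a$ and $b$ are $e_0+e_1$ and $e_0+e_2$, ordered so that $h(a)\le h(b)$.

**Theorem 3.2.** Apply Lemma B.2 with $\kappa=\chi_{m-4}$. Take $\gamma=\kappa$ if $p\ge1$, and $\gamma=1/\kappa$ otherwise. Then (4) is at least $c_\delta\kappa^{|p-1|}$.

**Theorem 3.3.** Every positive integer $N$ is an entry of the inverse of a $0/1$ matrix of order $N+2$. Indeed, the unit triangular system
$$v_1=1,\qquad v_1+v_r=0\ \ (2\le r\le N+1),\qquad v_2+\dots+v_{N+2}=0$$
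has $v_{N+2}=N$. Fix $J$. By Lemma B.2, for $m\ge2^J+6$ the pair $(a,b)$ is $2^j$-linked for all $0\le j\le J$.

Put $f(q)=\ell(q)/q$ and $s=2^{-J-1}h(a)/h(b)$. For $\gamma=2^j$ the matching threshold is $s'_j=2^{j-J-1}$. Let
$$K_j=\frac{\ell(s_j')}{2^j\ell(s)}=\frac{2^{-J-1}}{\ell(s)}\,f(s'_j).$$
Lemma 3.5, applied to $(a,b)$ and to $(b,a)$, gives $R_m\ge c_\delta K_j$ and $R_m\ge c_\delta/K_j$. Hence, for every $h$,
$$R_m(h,\ell)^2\ge c_\delta^2\,\frac{\max_{k\in[J+1]}f(2^{-k})}{\min_{k\in[J+1]}f(2^{-k})}.$$
Monotonicity of $\ell$ gives $f(2^{-k-1})/2\le f(q)\le2f(2^{-k})$ on $[2^{-k-1},2^{-k}]$. So if $D(\ell)=\infty$, the right side tends to infinity with $J$.

**Theorem 3.4.** Let $\bar p=\max\{p,1\}$, and let $m$ be the largest integer with $m^{2p+4}\chi_{m-4}^{\bar p}\le T^\alpha$. Put $\kappa=\chi_{m-4}$. By (1), as $T\to\infty$,
$$m\to\infty,\qquad m=O(\log T/\log\log T),\qquad \kappa=T^{\alpha/\bar p-o(1)}.$$

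Choose $\gamma$ as for Theorem 3.2, and put $\Gamma=\max\{\gamma,1\}$. Apply Lemma B.1 with
$$\zeta=\tfrac12,\qquad C=2m\Gamma,\qquad \beta=\gamma\,\Gamma^{-p}m^{-2p-2}.$$
Both $\beta$ and $\beta/\gamma$ are at most $m^{-2p-2}$, so $\mu\to1$. Since $|Z|\le2m$ and $\rho\le m$, for large $m$ we have $x\beta/\gamma\le\mu/(|Z|(C\rho)^p)$. So the first term of the minimum is the smaller. Moreover,
$$\|w\|_1\mathrm{Err}_T/\beta\le2m^{2p+3}\kappa^{\bar p}\,T^{-\alpha}\le2/m,$$
and therefore $\pi_T\to(1-3\delta)/2$.

By (2), we may choose $\sigma$ so that $\mathrm{FULL}(P)\le2\beta s^p$. Then
$$\frac{\mathrm{Size}_T}{\mathrm{FULL}(P)}\ge\pi_T\,x\,2^{-p-1}\kappa^{|p-1|}=T^{\alpha|p-1|/\bar p-o(1)}.\qquad∎$$

## C. Proofs for the Upper Bounds

The first lemma shows that $h$-GCACI is exact on every $P$, and it gives the upper bounds in Theorems 3.1 and 3.3. The other two give the upper bound in Theorem 3.2. The last assertion of that theorem then follows from (1).

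**Lemma C.1.** *On every sequence, $h$-GCACI satisfies*
$$\Big\|\sum_{t\le T}z_tg_t\Big\|_2\le\sqrt{T(m+2h_{\max}/\eta)}.$$
*If $D=D(\ell)<\infty$, it also satisfies*
$$\sum_{t\le T}\ell(q_t)\le\frac{\rho D}\delta\sum_{t\le T}\ell(S_t)+\frac{\eta mDT}{2\delta h_{\min}}.$$

For the next two lemmas, fix $P$ and keep only the patterns of positive probability. Let $V$ be their span. With $\psi(y)=\max\{(1-\delta)y,-\delta y\}$, define
$$L(\theta)=\mathbb E\,\psi\big(h(g)S-\langle\theta,g\rangle\big),\qquad W(\theta)=\mathbb E\,\ell\big(\langle\theta,g\rangle/h(g)\big).$$
The function $L$ is convex and tends to infinity at infinity on $V$. Its minimizers in $V$ therefore form a nonempty compact set $\Theta^*$. Let $L^*$ be the minimum value, and let $W^*=\max_{\Theta^*}W$.

**Lemma C.2.** *For $h$-GCACI on $P$, $\limsup_{\eta\to0}\limsup_T\mathrm{Size}_T\le W^*$.*

**Lemma C.3.** *For $\ell=\ell_p$ and $\Lambda=(m+1)m^{m/2}$,*
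$$\delta W^*\le\big(1+\rho^p\Lambda^{|p-1|}\big)\,\mathrm{OPT}(P).$$

### C.1. Proof for Lemma C.1

Expanding the update, as in Ramalingam et al. (2025), gives
$$0\le\|\theta_{T+1}\|_2^2\le2\eta\sum_{t\le T}h(g_t)z_tq_t+\eta^2mT.\tag{5}$$
On a covered round, $q_t\ge0$ and $z_tq_t=-\delta q_t$. On a missed round, $z_tq_t\le(1-\delta)S_t\le1$. Since $\theta_{T+1}=\eta\sum_tz_tg_t$, the first claim follows.

Inequality (5) also gives
$$\delta h_{\min}\sum_{\text{covered}}q_t\le(1-\delta)h_{\max}\sum_{\text{missed}}S_t+\frac{\eta mT}2.$$
Let $f_{\min}\le1\le f_{\max}\le D$ be the infimum and supremum of $\ell(q)/q$ on $(0,1]$. On covered rounds use $\ell(q_t)\le f_{\max}q_t$. On missed rounds use $S_t\le\ell(S_t)/f_{\min}$ and $\ell(q_t)\le\ell(S_t)$. The resulting coefficient of $\sum_t\ell(S_t)$ is at most $1+\rho D(1-\delta)/\delta\le\rho D/\delta$. ∎

### C.2. Proof for Lemma C.2

The vector $-z_tg_t$ is a subgradient at $\theta_t$ of $\theta\mapsto\psi(h(g_t)S_t-\langle\theta,g_t\rangle)$. Telescoping $\|\theta_t-\theta^*\|_2^2$ for $\theta^*\in\Theta^*$ gives the standard bound (Zinkevich, 2003)
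$$\frac1T\sum_{t\le T}\mathbb E L(\theta_t)-L^*\le\frac{\|\theta^*\|_2^2}{2\eta T}+\frac{\eta m}2.$$

Fix $\zeta>0$. The set $\{\theta\in V:W(\theta)\ge W^*+\zeta\}$ is closed and disjoint from $\Theta^*$. Since $L$ has compact sublevel sets in $V$, there is $\Delta>0$ such that $L\ge L^*+\Delta$ on this set. As $W\le1$, we get $W\le W^*+\zeta+(L-L^*)/\Delta$ throughout $V$. All iterates lie in $V$, so
$$\limsup_T\mathrm{Size}_T\le W^*+\zeta+\frac{\eta m}{2\Delta}.$$
Let $\eta\to0$ and then $\zeta\to0$. ∎

### C.3. Proof for Lemma C.3

Fix $\theta\in\Theta^*$, and put $u_g=\langle\theta,g\rangle$ and $q_g=u_g/h(g)$. Since $L$ depends only on the projection onto $V$, we have $0\in\partial L(\theta)$. This means there are numbers $r_g$ with
$$P(g,\,S>q_g)\le r_g\le P(g,\,S\ge q_g)$$
such that $y_g=\delta P(g)-r_g$ satisfies $\sum_gy_gg=0$. Three facts follow:
$$\sum_gr_g(q_g)_+^p\le\mathrm{OPT}(P),\qquad (y_g)_-\le r_g,\qquad y_g>0\ \Rightarrow\ u_g\ge0.\tag{6}$$
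The last holds because $u_g<0$ forces $r_g=P(g)$.

We claim that
$$\sum_g(y_g)_+(u_g)_+^p\le\Lambda^{|p-1|}\sum_g(y_g)_-(u_g)_+^p.\tag{7}$$
A *circuit* is a nonzero vector $c$ of inclusion-minimal support with $\sum_gc_gg=0$. Every vector in a subspace is a sum of support-minimal vectors of that subspace whose nonzero entries agree with it in sign (Rockafellar, 1969). Both sides of (7) add over such a sum. It therefore suffices to prove (7) for one circuit $c$ that agrees in sign with $y$.

A circuit has at most $m+1$ nonzero entries. By Cramer's rule, it can be scaled so that these are, up to sign, minors of order at most $m$ of a $0/1$ matrix. After this scaling, $|c_g|\ge1$ on the support, and $\|c\|_1\le\Lambda$ by Hadamard's inequality.

For a subset $I$ of the support, put $X_I=\sum_{g\in I}|c_g|(u_g)_+$. Then
$$\sum_{g\in I}|c_g|(u_g)_+^p\quad\text{lies between}\quad X_I^p\quad\text{and}\quad\Lambda^{1-p}X_I^p.\tag{8}$$
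One side follows from $(u_g)_+\le X_I$ and the other from Jensen's inequality. The two sides exchange roles at $p=1$.

Let $I^+$ and $I^-$ be the sets where $c$ is positive and negative. By (6), $u_g\ge0$ on $I^+$. Together with $\sum_gc_gu_g=0$, this gives $X_{I^+}\le X_{I^-}$. Applying (8) to both sets proves (7).

Finally, since $\delta P(g)\le r_g+(y_g)_+$, (6) and (7) give
$$\delta W(\theta)\le\mathrm{OPT}(P)+\rho^p\Lambda^{|p-1|}\sum_g(y_g)_-(q_g)_+^p\le\big(1+\rho^p\Lambda^{|p-1|}\big)\mathrm{OPT}(P).\qquad∎$$

## D. Proofs for Section 4

### D.1. Proof for Theorem 4.1

Algorithm 1 misses exactly when $\ell(S_t)>u_t$, and its set has size $\ell_1(u_t)$. Both guarantees therefore follow from Lemma C.1, applied with $h\equiv1$, the profile $\ell_1$ and the scores $\ell(S_t)$.

For the lower bound, use a single feature value. Let $\ell(S)$ be $0$ with probability $1-2\delta$ and uniform on $[0,1]$ otherwise, so that $\mathrm{OPT}=\delta$. A threshold set of size $y$ misses with probability at least $2\delta(1-y)$. Hence $2\delta(1-\mathrm{Size}_T)\le\delta+\mathrm{Err}_T$, and exactness gives $\liminf_T\mathrm{Size}_T\ge1/2$. ∎

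### D.2. Proof for Proposition 4.2

Let $Q_i$ be the smallest $(1-\delta)$-quantile of $S$ in group $i$, with $Q_i=0$ for a group of probability zero. Set $\theta(i)=h_{\max}Q_i$. Every pattern containing $i$ receives a threshold of at least $Q_i$, which proves the coverage claim.

The size on pattern $g$ is at most
$$\rho^p\Big(\sum_ig(i)Q_i\Big)^p\le\rho^pm^{(p-1)_+}\sum_ig(i)Q_i^p.$$
Within group $i$, the event $S\ge Q_i$ has conditional probability at least $\delta$. Hence $\delta\,\mathbb E[g(i)]\,Q_i^p\le\mathbb E S^p=\mathrm{OPT}(P)$. Taking expectations in the display and summing over the $m$ groups completes the proof. ∎
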